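# Message Passing Is Optimal for Submatrix Localization: The 1/e Threshold by Reduction from Planted Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Locating a k × k submatrix with elevated mean λ in an n × n Gaussian matrix is a basic model of community detection. Message passing succeeds when λ²k²/n > 1/e, and it is open whether any polynomial-time method does better. In this paper, we give an average-case reduction that reaches this exact constant for n^{1/2+ε} ≤ k = o(n). We show that an efficient estimator with nonvanishing correlation below 1/e would detect a centered sparse vector planted in a random subspace of linear dimension. The sparsity level is polynomially beyond the reach of known algorithms. If that planted vector problem is hard, then 1/e is the computational threshold. The assumption contains no sharp constant, and we support it with a low-degree lower bound.

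## 1. Introduction

Many data sets contain a small group of objects that interact more strongly than the rest, e.g., co-expressed genes or a community in a network. The planted submatrix model is the simplest description of such data. Its difficulty is measured by η = λ²k²/n.

When k = o(n), exhaustive search locates the submatrix at every fixed η > 0. Known efficient methods need more signal. The spectral method needs η > 1. Deshpande and Montanari (2015) lowered this to η > 1/e by message passing when k is of order √n. Hajek, Wu and Xu (2018) extended the guarantee to all larger k = o(n).

Can another efficient method go below 1/e? One line of work studies restricted classes of estimators. Schramm and Wein (2022) proved lower bounds for low-degree polynomials, and Sohn and Wein (2025) located their threshold at 1/e. Li (2026) derived recovery lower bounds for this and related models from a form of the low-degree conjecture.

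A second line of work uses reductions, which apply to all efficient algorithms. Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018) obtained the detection threshold from planted clique. For k ≫ √n, however, summing the entries detects the submatrix long before any known efficient method locates it. Brennan and Bresler (2020) reached the recovery exponent in a semirandom variant. For the model itself, Bresler and Jiang (2023) proved hardness for η ≪ √n/k, up to subpolynomial factors, from partite planted clique. This is polynomially far from 1/e.

In this paper, we start from the problem of finding a vector planted in a random subspace. We make three contributions.

1. We show how to remove the mean of the signal. When η < 1/e, the centered problem that remains lies strictly below its own spectral threshold.
2. We turn a random subspace that contains a hidden vector into a spiked matrix. The spike may be arbitrarily close to the spectral threshold, and its coordinates may have unequal variances.
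3. We conclude that beating 1/e by any fixed factor solves a planted vector problem in linear dimension. We also prove a low-degree lower bound for that problem.

We know of no earlier reduction that reaches the constant 1/e. The reduction is unconditional, while the hardness conclusion rests on Conjecture 1 below. That conjecture extends the usual planted vector assumption to coordinates that are independent but not identically distributed. We do not derive it from the i.i.d. version or from planted clique.

## 2. Background and formulation

A GOE matrix is symmetric, with independent N(0,1) entries above the diagonal and N(0,2) entries on it. Equivalently, it is a standard Gaussian vector for the inner product ⟨A,B⟩ = tr(AB)/2. We write ‖·‖ for the Euclidean and operator norms, and s_min for the smallest singular value. The letter C denotes a constant that may change from line to line.

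Algorithms may use real arithmetic, Gaussian sampling and eigendecompositions. The O(log n) numbers in (2), which are one-dimensional Gaussian integrals, are treated as precomputed.

### 2.1 The planted submatrix model

Let v₁,…,vₙ be i.i.d. Bernoulli(ρ), and put k = ρn. We observe

$$Y=\lambda vv^{\top}+W,\qquad \eta=\lambda^2\rho^2n, \tag{1}$$

where λ > 0 and W is GOE. Throughout, ρ → 0 and ρ ≥ n^{−1/2+ε} for a fixed ε > 0.

### 2.2 The planted vector model

An instance consists of a dimension d and known vectors q ∈ [0,1]ⁿ and a ∈ (0,∞)ⁿ. Draw independent vᵢ ~ Bernoulli(qᵢ) and ζᵢ ~ N(0,1), and set

$$y_i=\frac{v_i-q_i}{\sqrt{a_i}}+\frac{\zeta_i}{n}.$$

Let u be a uniform unit vector in ℝ^d, and let Γ be an n × d standard Gaussian matrix. The task is to test

$$H_0:\ X=\Gamma\qquad\text{against}\qquad H_1:\ X=yu^{\top}+\Gamma(I-uu^{\top}).$$

Under H₁, the columns of X span a random subspace containing y. The small noise ζ/n is included because lattice reduction solves noiseless discrete versions (Zadik et al., 2022; Diakonikolas and Kane, 2022).

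We call an instance *(δ,ε,κ)-regular* if

$$\delta n\le d\le n,\qquad \min_i a_i\ge n^{-1/2+\varepsilon},\qquad \sum_i(\operatorname{Var}y_i-1)^2\le\kappa d .$$

**Conjecture 1.** *There is a constant κ > 0 with the following property. For all fixed δ, ε ∈ (0,1/2) and every sequence of (δ,ε,κ)-regular instances, every polynomial-time test whose type I error tends to 0 has power tending to 0.*

In linear dimension, the known algorithms need the fraction of large coordinates to be at most about n^{−1/2} (Demanet and Hand, 2014; Mao and Wein, 2021). Regular instances miss that requirement by a polynomial factor. Bandeira, Kunisky and Wein (2020) use a related assumption with Rademacher coordinates.

### 2.3 Performance metric

An estimator returns v̂ = v̂(Y) with ‖v̂‖ ≤ 1. We say that it is *nontrivial* if, for some γ > 0 and infinitely many n,

$$\mathbb P\big(\langle\hat v,v\rangle\ge\gamma\sqrt k\big)\ge\gamma .$$

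In particular, finding a constant fraction of the planted indices within a set of size O(k), with constant probability, is nontrivial.

Section 3 states the results, and Section 4 describes the reduction. The proofs are in the appendices.

## 3. The computational threshold

### 3.1 Some quantities of interest

Fix constants η₀ < η₁ < η₂ < 1/e, and suppose η ≤ η₀. Define λ₁ > 0 by λ₁²ρ²n = η₁.

Suppose that a coordinate is observed through b = Λv₁ + √Λ g, where g ~ N(0,1). Its posterior mean is ρξ(b,Λ), where

$$\xi(b,\Lambda)=\frac{e^{b-\Lambda/2}}{1-\rho+\rho e^{b-\Lambda/2}} .$$

Put ψ(Λ) = 𝔼ξ(b,Λ)², and define

$$\Lambda_0=0,\qquad\Lambda_{t+1}=\eta_2\psi(\Lambda_t),\qquad s_t^2=\Lambda_t-\Lambda_{t-1},\qquad T=\Big\lceil\frac{\log n}{\log(1/(e\eta_2))}\Big\rceil . \tag{2}$$

We will show that ψ(Λ) ≤ e^Λ. Hence Λ_t ≤ 1 implies Λ_{t+1} ≤ eη₂ < 1. This is the source of the constant e.

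The *hints* are h_t = s_t v + g_t for t ≤ T, with independent g_t ~ N(0,Iₙ). The posterior means are

$$\pi_t=\mathbb E[v\mid h_1,\dots,h_t]=\rho\,\xi\Big(\sum_{j\le t}s_jh_j,\Lambda_t\Big),$$

with ξ applied coordinatewise. We set π₀ = ρ**1** and π₋₁ = 0.

### 3.2 Main results

**Theorem 2 (Reduction below 1/e).** *Suppose lim sup η < 1/e, and suppose that some polynomial-time estimator in (1) is nontrivial. Then for every κ > 0 there are δ > 0, a sequence of (δ,ε/2,κ)-regular instances, and a polynomial-time test for these instances such that*

*(1) the type I error is e^{−Ω(n)};*

*(2) the power is at least a positive constant for infinitely many n.*

Hajek, Wu and Xu (2018) proved that, when η converges to a limit above 1/e and √n ≲ k = o(n), a polynomial-time algorithm misclassifies o(k) indices in expectation. Together with Theorem 2, this gives the threshold.

**Corollary 3 (Optimality of message passing).** *Assume Conjecture 1, and let η → η∞.*

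*(1) If η∞ < 1/e, then ⟨v̂,v⟩/√k → 0 in probability for every polynomial-time estimator.*

*(2) If η∞ > 1/e, then ⟨v̂,v⟩/√k → 1 in probability for some polynomial-time estimator.*

**Remark.** The value of κ in Conjecture 1 is irrelevant. Any positive value yields the same threshold.

The next result is the standard low-degree evidence for the conjecture.

**Proposition 4 (Low-degree bound).** *For (δ,ε,κ)-regular instances with κ < 1, the projection of the likelihood ratio onto polynomials of degree at most n^{ε/2} has bounded norm in L²(H₀).*

## 4. The reduction

### 4.1 Removing the mean

For any vector m,

$$vv^{\top}=(v-m)(v-m)^{\top}+mv^{\top}+vm^{\top}-mm^{\top}. \tag{3}$$

A hint lets us simulate the terms that are linear in v. But the hint also moves the posterior mean, so v − m is no longer centered. We therefore use a weaker hint to simulate the correction, and iterate. Below 1/e the corrections shrink geometrically.

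Revealing a signal through successive Gaussian hints is stochastic localization (Eldan, 2013). Conditioning on message passing iterates to center a model is due to Bolthausen (2019).

> **Algorithm 1 (Restoring the mean).** *Input:* the hints and a symmetric matrix Y′.
>
> 1. Put F_t = λ₁(π_{t−1} − π_{t−2})/s_t. If ‖[F₁,…,F_t]‖ > 1 for some t, replace the first such column and all later columns by zero. Let F = [F₁,…,F_T].
> 2. Let Π_t be the projection orthogonal to F₁,…,F_t, and let Q = Π_T. Define the linear maps
> $$\mathcal Q(M)=QMQ,\qquad \mathcal A(x_1,\dots,x_T)=\sum_t\big[F_t(\Pi_tx_t)^{\top}+(\Pi_tx_t)F_t^{\top}\big].$$
> 3. Draw a centered Gaussian symmetric matrix R with covariance Id − 𝒬 − 𝒜𝒜\*.
> 4. Put m = π_{T−1} and J = Σ_t F_t(Π_t h_t + s_t(I − Π_t)π_T)ᵀ. Output
> $$Y_1=J+J^{\top}-\lambda_1mm^{\top}+QY'Q+R.$$

**Proposition 5.** *Let w = v − π_T + ν, where ‖ν‖ = O_P(√ρ). Let Y′ = λ₁wwᵀ + W′, where W′ is GOE and independent of v, ν and the hints. Then Algorithm 1 is well defined, and*

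$$Y_1=\lambda_1vv^{\top}+W+E,$$

*where W is GOE and independent of v, and ‖E‖_F² = O_P(log n).*

### 4.2 Planting a subspace

We next need a matrix such as Y′, given only a subspace that contains the spike. Planting a whole subspace in a random matrix was introduced by Bandeira, Kunisky and Wein (2020). Here the output must resemble a rank-one model, so the other d − 1 directions must leave no trace.

Partition N rows into classes c = 1,…,L, with sizes n_c and scales α_c ∈ [1/K,K]. A subscript c denotes restriction to the rows of class c. We use the Gaussian representation of the spherical model (Kosterlitz, Thouless and Jones, 1976) to build an artificial matrix and subspace. We then rotate that subspace onto the given one.

> **Algorithm 2 (Planting).** *Input:* X ∈ ℝ^{N×d}, a strength τ, and numbers p₁,…,p_L.
>
> 1. Put Z_c = √α_c X_c. Let P be the diagonal matrix equal to p_c on class c.
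> 2. Draw a GOE matrix W₀, and put M = P⁻¹ + τ²(tr P)I − τW₀. Abort unless θ²/(9K)·I ⪯ M ⪯ 3K·I. Put Σ = M⁻¹ and σ² = 1/(4K).
> 3. Draw B ∈ ℝ^{N×d} with i.i.d. N(0, Σ − σ²I) columns, and an independent standard Gaussian H ∈ ℝ^{N×d}. Let V_c be the column span of B_c. Put A_c = B_c + σ Proj_{V_c} H_c.
> 4. Abort unless ‖A_c‖ < s_min(Z_c) for all c. Draw a uniform orthonormal d-frame U_c in V_c^⊥, and put
> $$Z^0_c=A_c+U_c\,(Z_c^{\top}Z_c-A_c^{\top}A_c)^{1/2}.$$
> 5. The matrices Z⁰_c and Z_c have the same Gram matrix. Draw O_c uniformly among the orthogonal matrices with O_c Z⁰_c = Z_c. Output OW₀Oᵀ, where O = diag(O₁,…,O_L).

**Proposition 6.** *Fix θ ∈ (0,1), δ > 0, L and K ≥ 10⁴/θ². Let δN ≤ d ≤ K⁻⁵ min_c n_c and τ² ≤ 1/N. For a fixed vector y and a fixed unit vector u, let X = yuᵀ + Γ(I − uuᵀ) and z_c = √α_c y_c. Assume*

$$\big|\|y_c\|-\sqrt{n_c}\big|\le\sqrt d\quad\text{for all }c,\qquad \tau^2\sum_c\frac{\|z_c\|^4}{n_c}\le1-\theta. \tag{4}$$

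*Run Algorithm 2 with p_c = ⌊‖z_c‖²⌋/n_c. For every β > 0 there is β′ > 0 such that, for all large N and all measurable Φ with values in [0,1],*

$$\mathbb E\,\Phi(\tau zz^{\top}+W)\ge\beta\quad\Longrightarrow\quad\mathbb E[\Phi(\text{output});\ \text{no abort}]\ge\beta'.$$

*Both β′ and the required size of N depend only on β, θ, δ, L and K.*

**Remark.** The second condition in (4) says that the spike is below the spectral threshold for unequal variances. Since θ is arbitrary, this step loses no constant factor.

### 4.3 The test

Let γ be the constant of the nontrivial estimator. Put θ = (1 − eη₁)/2, and let K be a large integer.

We use instances with d = ⌊K⁻²¹n⌋, where q is a suitable realization of π_T. To define aᵢ, clip qᵢ/ρ to [1/K,K], round it down to a multiple of K⁻¹², and multiply by ρ. Then aᵢ/ρ takes at most K¹³ values.

> **Algorithm 3 (The test).** *Input:* X, q and a.
>
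> 1. Draw the hints from their conditional law given π_T = q.
> 2. Form one class for each possible value α_c of aᵢ/ρ. Append ⌈K⁻¹⁶n⌉ fresh standard Gaussian rows to every class.
> 3. For every choice of integers n_c p_c ∈ [n_c/(2K), 2Kn_c], run Algorithm 2 with τ = λ₁ρ. Delete the appended indices from its output, and apply Algorithm 1 to obtain Y₁.
> 4. For each Y₁, run the estimator n^{C₁} times on (λ/λ₁)Y₁ + ςW″. Here ς² = 1 − λ²/λ₁², and W″ is a fresh GOE matrix each time.
> 5. For each output v̂, let Ŝ = {i : v̂ᵢ ≥ γ/(4√k)}. Reject H₀ if some Ŝ satisfies ‖Σ_{i∈Ŝ} √aᵢ xᵢ‖ ≥ γ²k/5, where xᵢ is the i-th row of X.

Step 1 is a Gaussian bridge. Indeed, qᵢ determines bᵢ = Σ_t s_t h_{t,i}. Given bᵢ, the hints on coordinate i have law N(s bᵢ/Λ_T, I − ssᵀ/Λ_T), independently of vᵢ. Since K and C₁ are constants, the test runs in polynomial time.

## 5. Conclusions

We reduced the planted vector problem to submatrix localization at every signal level below 1/e. There are two findings.

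1. Under Conjecture 1, no polynomial-time estimator improves on the threshold of message passing.
2. The sharp constant need not be assumed. It comes from the inequality ψ(Λ) ≤ e^Λ, combined with a planting step that works up to the spectral threshold.

Two questions remain. One is whether Conjecture 1 follows from its i.i.d. version. The other is the same constant for Bernoulli edges, since thresholding a Gaussian matrix loses a constant factor of signal.

## Appendix A. Proofs of the main theorems

We first bound the posterior increments. We then prove Proposition 5, Theorem 2 and Proposition 4, in that order. Proposition 6 needs different tools and is proved in Appendix B.

### A.1 The posterior increments

Write ξ_t = π_{t,1}/ρ.

**Lemma 7.** *For large n, uniformly in t ≥ 1:*

*(1) ψ(Λ) ≤ e^Λ, Λ_t ≤ eη₂, and s_t² = η₂𝔼(ξ_{t−1} − ξ_{t−2})².*

*(2) For every fixed integer j, positive or negative, 𝔼ξ_t^j ≤ C_j.*

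*(3) η₂s_t²/4 ≤ s_{t+1}² ≤ eη₂s_t², and 𝔼(ξ_t − ξ_{t−1})⁴ ≤ Cs_{t+1}⁴.*

**Proof.** A hint h of strength s changes a posterior probability π to π′, where

$$\pi'-\pi=\frac{\pi(1-\pi)(\ell-1)}{1-\pi+\pi\ell},\qquad\ell=e^{sh-s^2/2}.$$

The predictive density of h relative to N(0,1) is 1 − π + πℓ. Thus, for j ≥ 1,

$$\mathbb E\big[|\pi'-\pi|^j\mid\pi\big]\le\pi^j\,\mathbb E_{h\sim N(0,1)}|\ell-1|^j. \tag{5}$$

The last expectation is e^{s²} − 1 when j = 2. When j = 4 and s ≤ 1, it is e^{6s²} − 4e^{3s²} + 6e^{s²} − 3 ≤ Cs⁴.

Taking π = ρ in (5) gives ψ(Λ) ≤ e^Λ. The rest of (1) follows from (2), by induction and the orthogonality of martingale increments.

For (2), put ℓ = e^{b−Λ/2}. Then ξ ≤ ℓ/(1 − ρ) and 1/ξ ≤ 1/ℓ + 1. Since Λ ≤ 1, all moments of ℓ and 1/ℓ are bounded.

For (3), inequality (5) gives

$$s_{t+1}^2\le\eta_2e^{\Lambda_{t-1}}(e^{s_t^2}-1)\le e\eta_2s_t^2.$$

Conditionally on π, we have Cov(π′,h) = sπ(1 − π) and Var h ≤ 2. The Cauchy–Schwarz and Jensen inequalities then give

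$$\mathbb E(\xi_t-\xi_{t-1})^2\ge\tfrac12s_t^2\,(1-\rho\,\mathbb E\xi_{t-1}^2)^2\ge s_t^2/4 .$$

Finally, (5) and part (2) bound the fourth moment by Cs_t⁴ ≤ Cs_{t+1}⁴. ∎

### A.2 Proof of Proposition 5

**Step 1. The covariance of R is positive semidefinite.** Let D = Σ_t F_t(Π_t x_t)ᵀ. Since Π_t F_j = 0 for j ≤ t,

$$\operatorname{tr}D^2=\sum_{j,t}\langle\Pi_tx_t,F_j\rangle\langle\Pi_jx_j,F_t\rangle=0 .$$

Hence ‖D + Dᵀ‖_F²/2 = ‖D‖_F² ≤ ‖F‖² Σ_t‖x_t‖². So 𝒜 is a contraction. Its range lies in the kernel of the orthogonal projection 𝒬, because QF = 0. Therefore 𝒬 + 𝒜𝒜\* ⪯ Id.

**Step 2. The noise is exactly GOE.** Define

$$W=\mathcal A(g_1,\dots,g_T)+QW'Q+R,$$

and write 𝒜 = (𝒜₁,…,𝒜_T). Fix a symmetric matrix M. Integrating out W′ and R gives

$$\mathbb E[e^{i\langle M,W\rangle}\mid v]=e^{-\langle M,M\rangle/2}\;\mathbb E\Big[\prod_t\exp\Big(i\langle\mathcal A_t^*M,g_t\rangle+\tfrac12\|\mathcal A_t^*M\|^2\Big)\Bigm|v\Big].$$

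The map 𝒜_t depends only on the hints before time t. So each factor has conditional mean 1 given v, g₁,…,g_{t−1}. Thus W is GOE and independent of v.

**Step 3. The matrix F is well conditioned.** Before truncation, the rows of √n F are i.i.d. By Lemma 7, their second moment matrix is (η₁/η₂)I, and their entries have bounded fourth moments. Hence

$$\mathbb E\|F^{\top}F-(\eta_1/\eta_2)I\|_F^2\le CT^2/n.$$

With probability tending to 1, no truncation occurs and s_min(F) is bounded below. We work on this event.

Put ṽ = v − π_T. Given the hints, its coordinates are independent and centered, with variances at most π_{T,i}. By Cauchy–Schwarz,

$$\mathbb E\|F^{\top}\tilde v\|^2\le\sum_{t,i}\mathbb E[F_{t,i}^2\pi_{T,i}]\le C\rho T.$$

It follows that

$$\|(I-Q)\tilde v\|=O_P(\sqrt{\rho T}). \tag{6}$$

**Step 4. The error is small.** We have Σ_t s_t F_t = λ₁m and

$$\Pi_th_t+s_t(I-\Pi_t)\pi_T=s_tv+\Pi_tg_t-s_t(I-\Pi_t)\tilde v.$$

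By (3), the matrix E = Y₁ − λ₁vvᵀ − W equals

$$\lambda_1\big[Qww^{\top}Q-(v-m)(v-m)^{\top}\big]-E_1-E_1^{\top},\qquad E_1=\sum_ts_tF_t\big((I-\Pi_t)\tilde v\big)^{\top}.$$

Since Σ_t s_t ≤ C, equation (6) gives ‖E₁‖_F = O_P(√(ρT)).

By the choice of T, we have 𝔼‖π_T − m‖² = nρ²s_{T+1}²/η₂ ≤ ρ². Thus

$$\|Qw-(v-m)\|\le\|(I-Q)\tilde v\|+\|\nu\|+\|\pi_T-m\|=O_P(\sqrt{\rho T}).$$

Both Qw and v − m have norm O_P(√k), and λ₁√k = √(η₁/ρ). Hence ‖E‖_F = O_P(√T), and T = O(log n). ∎

### A.3 Proof of Theorem 2

Choose η₀ < 1/e such that η ≤ η₀ for large n. We analyze Algorithm 3 with q = π_T random, and fix q at the end. The integer K is sufficiently large in terms of γ, κ and θ.

**Step 1. The instance is regular.** Put α = a₁/ρ. If ξ_T ∈ [1/K,K], then |ξ_T/α − 1| ≤ K⁻¹¹. Otherwise this quantity is at most max(1,ξ_T). By Lemma 7(2) and Markov's inequality,

$$\mathbb E(\xi_T/\alpha-1)^2\le K^{-22}+CK^{-23}\le2K^{-22}.$$

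Given q, we have Var y₁ = ξ_T(1 − ρξ_T)/α + n⁻². Also ψ(Λ_T) ≤ e^{eη₂} < e. By Chebyshev's inequality, with probability tending to 1,

$$\sum_i(\operatorname{Var}y_i-1)^2\le3K^{-22}n\le4d/K,\qquad\|q\|^2\le e\rho^2n . \tag{7}$$

Moreover aᵢ ≥ ρ/K ≥ n^{−1/2+ε/2}. So (7) makes the instance (δ,ε/2,κ)-regular, with δ = K⁻²¹/4.

**Step 2. The type I error.** Every set Ŝ has size at most 16k/γ². Since ρ → 0, there are e^{o(n)} such sets.

For a fixed set, Σ√aᵢ xᵢ is an isotropic Gaussian vector under H₀, with coordinate variance at most 16Kρk/γ². With probability at least 1 − e^{−d/2}, its norm is at most

$$2\sqrt d\cdot4\sqrt{K\rho k}/\gamma\le8K^{-10}k/\gamma<\gamma^2k/5 .$$

A union bound proves part (1).

**Step 3. A successful estimate causes rejection.** Work under H₁. Put ν = (√aᵢ ζᵢ/n)ᵢ and w = v − q + ν. Then ‖ν‖² = O_P(ρ/n). With probability tending to 1, the support S of v has size at most 2k, and ‖q‖ + ‖ν‖ = o(√k).

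Suppose ⟨v̂,v⟩ ≥ γ√k. The indices in S ∖ Ŝ contribute at most γ√k/2 to this inner product. So |S ∩ Ŝ| ≥ γ²k/4 by Cauchy–Schwarz. Projecting onto u gives

$$\Big\|\sum_{i\in\hat S}\sqrt{a_i}x_i\Big\|\ge\sum_{i\in\hat S}w_i\ge\gamma^2k/4-o(k),$$

and the test rejects. It remains to show that some estimate succeeds with constant probability.

**Step 4. An ideal input gives a successful estimate.** Suppose that Algorithm 1 receives Y′ = λ₁wwᵀ + W′. By Proposition 5, Y₁ = Y⋆ + E with Y⋆ = λ₁vvᵀ + W. The matrix (λ/λ₁)Y⋆ + ςW″ has law (1).

Consider an n at which the estimator succeeds with probability at least γ. With probability at least γ/2, its conditional success probability given (Y⋆,v) is at least γ/2. Choose C₀ such that ℙ(‖E‖_F² > C₀ log n) ≤ γ/4.

Condition on everything except W″ and the estimator's randomness. Removing the term (λ/λ₁)E is a Gaussian shift, whose likelihood ratio has second moment at most exp(‖E‖_F²/(2ς²)). By Cauchy–Schwarz, on an event of probability at least γ/4, each run in Step 4 of Algorithm 3 succeeds with conditional probability at least

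$$(\gamma/2)^2\,n^{-C_0/(2\varsigma^2)}.$$

We have ς² ≥ 1 − η₀/η₁. So for a large enough constant C₁, some run succeeds with overall probability at least γ/5.

**Step 5. Proposition 6 applies.** Given u, an appended row has the same form as the other rows, with yᵢ ~ N(0,1). After padding,

$$N\le2n,\qquad d\le K^{-5}n_c,\qquad \tau^2=\eta_1/n\le1/N.$$

Assume (7). Since Σᵢ𝔼yᵢ⁴ = O(n/ρ) = o(n²),

$$\big|\|y_c\|^2-n_c\big|\le\sqrt{4n_cd/K}+o_P(n).$$

This gives the first condition in (4) with probability tending to 1.

Clipping adds at most K⁻²n to Σᵢ(qᵢ/ρ)², and padding adds at most n/K + O(1). Therefore

$$\tau^2\sum_c\frac{\|z_c\|^4}{n_c}\le(1+K^{-5/2})^4\,\tau^2\sum_cn_c\alpha_c^2\le(1+K^{-5/2})^4\,\eta_1(e+3/K)\le1-\theta .$$

So the second condition holds as well. The required values p_c are among those enumerated. On the original indices, τzzᵀ = λ₁wwᵀ.

**Step 6. Combining the steps.** Condition on the hints, v, u and the padded vector y. Let Φ(M) be the probability of a successful estimate when M is used in place of the output of Algorithm 2.

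By Step 4, 𝔼Φ(τzzᵀ + W) ≥ γ/10 on a set of conditioning values of probability at least γ/10. By Step 5 and Proposition 6, the actual success probability on this set is at least a constant β′, apart from a subset of probability o(1).

By Step 3, the test rejects and (7) holds with probability at least γβ′/10 − o(1). Hence some deterministic q satisfying (7) has conditional power at least γβ′/20. For the remaining values of n, take any q satisfying (7). This proves part (2). ∎

### A.4 Proof of Proposition 4

Let H_j be the orthonormal Hermite polynomials, and put μ_{ij} = 𝔼H_j(yᵢ). Let ω be the inner product of two independent copies of u. As in Mao and Wein (2021), the Hermite expansion shows that the squared norm in degree at most D is

$$\mathbb E\Big[\prod_i\Big(1+\sum_{j\ge2}\mu_{ij}^2\omega^j\Big)\Big]^{\le D}, \tag{8}$$

where the superscript truncates the series in ω. Regularity gives Σᵢμ_{i2}² ≤ κd/2.

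For j ≥ 3, we use H_j(y) = 𝔼(y + iG)^j/√(j!), with G ~ N(0,1). Since |vᵢ − qᵢ|/√aᵢ ≤ n^{1/4−ε/2},

$$|\mu_{ij}|\le C^jn^{(1/4-\varepsilon/2)(j-2)}(1+\operatorname{Var}y_i).$$

Hence d^{−j/2} Σᵢμ_{ij}² ≤ C^j n^{−ε(j−2)} ≤ x^j, where x = Cn^{−ε/3}.

We have 0 ≤ 𝔼ω^j ≤ d^{−j/2}𝔼|G|^j. The coefficient of t^j in exp(t/(1 − t)) is at most 2^j. So (8) is at most

$$\sum_{j\le D}(2x)^j\,\mathbb E\big[|G|^je^{\kappa G^2/2}\big]\le C\sum_{j\le D}(Cx\sqrt D)^j .$$

This is bounded when D ≤ n^{ε/2}. ∎

## Appendix B. Proof of Proposition 6

Constants in this appendix depend only on θ, δ, L and K. Put r_c = ‖z_c‖, and let pᵢ be the i-th diagonal entry of P. By (4),

$$\frac1{2K}\le p_i\le2K,\qquad\tau^2\sum_ip_i^2\le1-\theta,\qquad|n_cp_c-r_c^2|\le1 . \tag{9}$$

### B.1 The preparation for the proof

**Lemma 8.** *With probability tending to 1, Step 2 of Algorithm 2 does not abort. On that event, Σᵢ|Σ_{ii} − pᵢ| = O_P(√N).*

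**Proof.** By (9) and Cauchy–Schwarz, τ² tr P ≤ 1. Also τ‖W₀‖ ≤ 3 with probability tending to 1. This gives M ⪯ 3K·I.

For unit vectors x and x′,

$$\mathbb E(x^{\top}W_0x-x'^{\top}W_0x')^2=4(1-\langle x,x'\rangle^2)\le4\|x-x'\|^2.$$

Let t = θ/(4K) and g ~ N(0,I). The Sudakov–Fernique inequality for processes with equal means gives

$$
\begin{aligned}
\mathbb E\lambda_{\max}(\tau W_0-P^{-1})&\le\mathbb E\max_{x\in\mathbb R^N}\big[2\tau\langle g,x\rangle-x^{\top}(P^{-1}-tI)x\big]-t\\
&=\tau^2\operatorname{tr}P-t\Big(1-\tau^2\sum_i\frac{p_i^2}{1-tp_i}\Big)\le\tau^2\operatorname{tr}P-\frac{\theta^2}{8K}.
\end{aligned}
$$

Gaussian concentration now gives M ⪰ θ²/(9K)·I with probability tending to 1.

For the second claim, work on the event that Step 2 does not abort. Let Σ^{(i)} be the inverse of M with row and column i deleted. Let wᵢ be column i of W₀ without its diagonal entry. The Schur complement formulas give

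$$\frac1{\Sigma_{ii}}=M_{ii}-\tau^2w_i^{\top}\Sigma^{(i)}w_i,\qquad(\Sigma^2)_{ii}=\Sigma_{ii}^2\big(1+\tau^2\|\Sigma^{(i)}w_i\|^2\big).$$

The minor is independent of wᵢ. On the larger event that this minor is at least θ²/(9K)·I, both quadratic forms have conditional variance O(N). By interlacing, deleting an index changes tr Σ and tr Σ² by O(1). With Δ = τ²(tr P − tr Σ), we obtain

$$p_i-\Sigma_{ii}=p_i\Sigma_{ii}(\Delta+\epsilon_i),\qquad(\Sigma^2)_{ii}=\Sigma_{ii}^2\big(1+\tau^2\operatorname{tr}\Sigma^2+\epsilon_i'\big), \tag{10}$$

where $\sum_i(|\epsilon_i|+|\epsilon_i'|)=O_P(\sqrt N)$.

Summing the second identity shows that $\tau^2\sum_i\Sigma_{ii}^2\le1+o_P(1)$. By (9) and Cauchy–Schwarz, $\tau^2\sum_ip_i\Sigma_{ii}\le\sqrt{1-\theta}+o_P(1)$. Summing the first identity gives

$$\Delta\Big(1-\tau^2\sum_ip_i\Sigma_{ii}\Big)=O_P(N^{-1/2}).$$

Hence Δ = O_P(N^{−1/2}). Substituting this into (10) proves the claim. ∎

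**Lemma 9.** *Algorithm 2 aborts with probability o(1).*

**Proof.** By Lemma 8, only Step 4 remains. In a basis beginning with u, the matrix X_c consists of y_c and d − 1 Gaussian columns. After a random rotation of the rows, it differs from a standard Gaussian matrix only in the length of its first column. The Gaussian smallest singular value bound and (4) give

$$s_{\min}(Z_c)\ge r_c-3\sqrt{Kd}-o_P(\sqrt N).$$

For a fixed matrix D and a standard Gaussian matrix G with d columns, 𝔼‖DG‖ ≤ ‖D‖_F + ‖D‖√d. We apply this to B_c, using Lemma 8, Gaussian concentration and ‖Σ‖ ≤ 9K/θ². Also σ‖Proj_{V_c}H_c‖ ≤ √d with probability tending to 1. Hence

$$\|A_c\|\le\sqrt{r_c^2-\sigma^2n_c}+3\sqrt{Kd}/\theta+\sqrt d+o_P(\sqrt N).$$

Finally,

$$r_c-\sqrt{r_c^2-\sigma^2n_c}\ge\frac{\sigma^2n_c}{2r_c}\ge\frac{\sqrt{n_c}}{12K^{3/2}}\ge\frac{K\sqrt d}{12}\ge\frac{8\sqrt{Kd}}{\theta}.$$

The losses in the two preceding bounds total at most 7√(Kd)/θ + o_P(√N). Since d ≥ δN, the claim follows. ∎

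### B.2 The proof of Proposition 6

Let 𝒮 be the product of spheres {x : ‖x_c‖ = r_c for all c}. For x ∈ 𝒮, define

$$\phi(Y,x)=\mathbb E\,\Phi(OYO^{\top}),$$

where O is uniform among the block orthogonal matrices with Ox = z.

**Step 1. Symmetry.** Put x⁰ = Z⁰u. The matrix O in Algorithm 2 sends x⁰ to Zu = z.

A block orthogonal matrix that fixes z preserves the law of Z, and it preserves each Gram matrix Z_cᵀZ_c. Applying it to Z therefore conjugates the output. So the law of the output is invariant under conjugation by the stabilizer of z. Averaging over the stabilizer gives

$$\mathbb E[\Phi(\text{output});\ \text{no abort}]=\mathbb E[\phi(W_0,x^0);\ \text{no abort}]. \tag{11}$$

**Step 2. Comparison with the spherical model.** Let x be uniform on 𝒮, and let Y = τxxᵀ + W. By the rotation invariance of W,

$$\mathbb E\phi(Y,x)=\mathbb E\Phi(\tau zz^{\top}+W)\ge\beta.$$

Let ℒ be the density of Y relative to the GOE. Let μ_Y be the posterior of x, which is proportional to exp(τxᵀYx/2) on 𝒮.

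For an independent copy x′, the overlap ⟨x,x′⟩ is sub-Gaussian with variance proxy Σ_c r_c⁴/n_c. With G ~ N(0,1), condition (4) gives

$$\mathbb E\mathcal L(W_0)^2=\mathbb Ee^{\tau^2\langle x,x'\rangle^2/2}=\mathbb Ee^{\tau G\langle x,x'\rangle}\le\mathbb Ee^{(1-\theta)G^2/2}=\theta^{-1/2}.$$

Write φ̄(Y) = ∫φ(Y,x) dμ_Y(x). By Cauchy–Schwarz and 0 ≤ φ̄ ≤ 1,

$$\mathbb E\bar\phi(W_0)\ge\sqrt\theta\,\beta^2 . \tag{12}$$

**Step 3. An exact formula for the posterior.** Condition on a matrix W₀ that passes Step 2 of Algorithm 2. The matrix M + τW₀ is scalar on each class. So μ_{W₀} is the law N(0,Σ) conditioned on 𝒮.

Given B and H, draw independent vectors b_c ~ N(0, σ² Proj_{V_c^⊥}), and put x_c = A_c u + b_c. Given B, the vector x − Bu is N(0,σ²I). Hence x ~ N(0,Σ).

We have ‖x_c‖² = ‖A_c u‖² + ‖b_c‖². The variables ‖b_c‖² are independent of B, H and the directions of the b_c. They have the density f_c of σ²χ²_{n_c−d}. Conditioning on x ∈ 𝒮 therefore gives

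$$\bar\phi(W_0)=\frac{\mathbb E[\,\Omega\,\phi(W_0,x^{\dagger})\mid W_0]}{\mathbb E[\,\Omega\mid W_0]},\qquad\Omega=\prod_cf_c\big(r_c^2-\|A_cu\|^2\big). \tag{13}$$

Here x†_c is A_c u plus a uniform vector in V_c^⊥ of squared length r_c² − ‖A_c u‖². The disintegration holds for almost all radii. Both conditional laws are weakly continuous in the radii, so it holds for the given ones.

In Algorithm 2, the vector x⁰_c − A_c u is also uniform in direction within V_c^⊥. Its squared length is

$$u^{\top}(Z_c^{\top}Z_c-A_c^{\top}A_c)u=r_c^2-\|A_cu\|^2.$$

So, given W₀, B, H and X for which no abort occurs, x⁰ has the same law as x†.

**Step 4. The weights are bounded.** Call W₀ *good* if it passes Step 2 and $\sum_i|\Sigma_{ii}-p_i|\le C_2\sqrt N$. By Lemma 8, we can choose C₂ so that W₀ is good with probability at least 1 − √θβ²/2.

For good W₀, the variable ‖x_c‖² has mean r_c² + O(√N) and variance O(N). The variable ‖b_c‖² has mean σ²(n_c − d) and variance O(N). By Chebyshev's inequality, with conditional probability at least 1/2,

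$$r_c^2-\|A_cu\|^2=\sigma^2(n_c-d)+O(\sqrt N)\quad\text{for all }c.$$

The density f_c is of order N^{−1/2} in this window, and it is O(N^{−1/2}) everywhere. Hence Ω ≤ C₃𝔼[Ω | W₀], for a constant C₃ that may also depend on β.

**Step 5. Combining the steps.** By (12), (13), Step 4 and Lemma 9,

$$\tfrac12\sqrt\theta\,\beta^2\le\mathbb E[\bar\phi(W_0);\ W_0\text{ good}]\le C_3\big(\mathbb E[\phi(W_0,x^0);\ \text{no abort}]+o(1)\big).$$

By (11), the proposition holds with β′ = √θβ²/(4C₃). ∎
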